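\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\wt}{\widetilde}
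\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\title[A sharp turnpike criterion for graphon mean field control]{A sharp turnpike criterion for graphon mean field control with linear dynamics and non-convex state costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study graphon mean field control problems with linear, fully actuated dynamics and isotropic additive noise. The graphon is any square-integrable kernel, possibly directed. The running cost is a coercive quadratic form, isotropic in the control, plus an arbitrary Lipschitz function of the state. We determine exactly which of these systems have the turnpike property for every such function. The criterion is an operator inequality in a frequency variable, and its form depends on whether the drift matrix of an isolated agent is symmetric. When the criterion holds, we prove an exponential turnpike estimate in relative entropy on path space, without convexity of the state cost or smallness of the coupling. The estimate extends to centrally controlled finite networks that satisfy the criterion and an operator norm bound; on regular networks, the additional error per unit time is of the order of the inverse degree. When the criterion fails, a smooth compactly supported change of the state cost destroys the turnpike. If it fails only at nonzero frequencies, this change can make a time-periodic regime strictly cheaper than every steady state.
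\end{abstract}

\maketitle

\section{Introduction}

In a mean field control problem, a planner steers a large population of interacting agents so as to minimize their average cost. Graphon mean field control (GMFC) allows the agents to occupy different positions in a network. Each agent has a label in $I=[0,1]$, and a kernel $G$ on $I\times I$ records how strongly one label acts on another. We refer to \cite{GC} for linear systems and to \cite{DFKP,CL} for the nonlinear theory on a fixed horizon.

Over a long horizon, one hopes that optimal trajectories spend most of their time near a single steady state. This is the turnpike property. For stochastic linear-quadratic (LQ) problems it was proved in \cite{SWY}, and for mean field LQ problems in \cite{SY,BJ}. Bayraktar, Cao and Jian \cite{BCJ} recently obtained an exponential turnpike theorem for LQ GMFC problems, under stabilizability and a solvability hypothesis on a Riccati equation for kernels. Their paper is our starting point.

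Outside the LQ class, the global exponential turnpike theorems that we know for stochastic mean field models concern exchangeable populations. They rest on Lasry--Lions monotonicity \cite{CLLP,CP}, on displacement monotonicity \cite{CM}, or on smallness of the non-monotone part \cite{CiP,CCDE}. See also \cite{CDB} for a local theory, \cite{BCST} for deterministic models and \cite{Chaos} for particle systems. Some hypothesis is needed, since Masoero \cite{Mas} found potential mean field games in which no steady state is optimal.

We ask when the turnpike of a graphon system is a property of the system itself, independent of the shape of the state cost. We keep the linear coupling and the quadratic interaction costs of \cite{BCJ}, and consider fully actuated agents with additive noise:
\[
dX^u=\{AX^u+\bar A\bar X^u+\wt A[G\bar X]^u+\alpha^u+b\}\,dt+dW^u,\qquad \bar X^u=\EE[X^u].
\]
The control cost is $\frac12|\alpha|^2$. The state cost is $\frac12 z\cdot Qz+U(z)$, where $U$ is any Lipschitz function, so it may have any number of wells of any depth. Let $\cG=\bar A+\wt AG$ be the coupling operator, and let $\cQ$ be the operator of the interaction cost. We assume that $Q$ and $Q+\cQ$ are coercive.

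Our main result is that the turnpike property holds for every $U$ and $b$ if and only if one of the following is true:
\begin{itemize}
\item $A$ is symmetric, and $(i\omega-A-\cG)^*(i\omega-A-\cG)+\cQ\ge A^2$ for all $\omega\in\RR$;
\item $A$ is not symmetric, $\cG$ is self-adjoint, and $(A+\cG)^*(A+\cG)+\cQ\ge A^\top A$.
\end{itemize}
In either case there are stationary diffusions, with laws $\sR^u$, such that the state laws $\sP^u$ of every $\eps$-optimal control on $[0,T]$, with $\eps\le1$, satisfy
\[
\int_I H\big(\sP^u_{s,t}\,\big|\,\sR^u_{s,t}\big)\,du\le K\big(e^{-\lambda s}+e^{-\lambda(T-t)}+\eps\big),\qquad 1\le s\le t\le T.
\]
Here $H$ is relative entropy, the subscripts denote restriction to $[s,t]$, and $K,\lambda>0$ do not depend on $T$ or $\eps$.

The two cases behave very differently. If $A=0$ and $\cQ\ge0$, the criterion holds for every graphon and every coupling strength. If $A$ is not symmetric, any coupling that is not self-adjoint, however weak, destroys the turnpike for some state cost.

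\subsection{Main contributions and organization of the paper}

For the model just described, we prove the following.
\begin{itemize}
\item[(i)] \textit{Exponential turnpike property without convexity.} The criterion implies the estimate above and identifies the ergodic value; see Theorem \ref{t:turnpike} and Proposition \ref{p:value}. A directed coupling rewards circulation of the mean profile. When $A$ is symmetric, time reversal shows that moving the mean always costs at least its kinetic energy, in addition to a Fisher information term. This bound does not depend on $U$.

\item[(ii)] \textit{Finite networks.} Theorem \ref{t:network} treats $N$ centrally controlled agents on a weighted directed graph of bounded operator norm that satisfies the criterion. The errors in entropy and in value, per agent and per unit time, are bounded by the normalized squared Frobenius norm of the weight matrix. The constants do not depend on $N$ or $T$, and the order is optimal for the value.

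\item[(iii)] \textit{Necessity and periodic regimes.} If the criterion fails, even a time-averaged turnpike property for the means fails for some smooth compactly supported $U$; see Theorem \ref{t:equivalence}. If it fails only at nonzero frequencies, a periodic regime beats all steady states.
\end{itemize}

Our results do not contain those of \cite{BCJ}, which allow multiplicative noise and partial actuation and compare processes pathwise. We work in the weak formulation and compare laws. When the criterion fails, we do not identify the optimal long-run regime.

Several tools are borrowed. The time reversal argument is due to F\"ollmer \cite{Fol}; time reversal was used for turnpike estimates in mean field Schr\"odinger problems in \cite{BCGL}. The passage from a frequency inequality to a storage function follows Willems \cite{Wil}. Frequency inequalities also appear in periodic control as a local test for one given cost \cite{BFG}, whereas ours is global and covers all $U$ at once. Deriving exponential turnpikes from dissipativity and controllability is a known scheme in deterministic control \cite{DGSW}. The counterexamples use Ma\~n\'e's device of attaching a Lagrangian to a vector field \cite{Mane}. Finite-horizon error bounds in the spirit of (ii), for convex costs, were obtained by Jackson and Lacker \cite{JL}.

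Section \ref{s:finite} sets up the problem and the criterion. Section \ref{s:ergodic} constructs the stationary regime, and Section \ref{s:estimates} contains the estimates on time windows. The positive results are proved in Section \ref{s:main}, and the converse in Section \ref{s:necessity}.

\subsection{Notation}

We write $\sH=L^2(I;\RR^d)$, with inner product $\lan\cdot,\cdot\ran$ and norm $\|\cdot\|$. Matrices act on $\sH$ pointwise, and real operators are extended to the complexification of $\sH$. For a family $X=(X^u)_{u\in I}$ of random vectors, $\EE\|X\|^2$ means $\int_I\EE|X^u|^2du$. We identify probability measures with their densities when these exist. The symbols $H(\rho|\mu)$, $\cI(\rho|\mu)=\int|\nabla\log(\rho/\mu)|^2d\rho$ and $\cW_2(\rho,\mu)$ denote relative entropy, relative Fisher information and the quadratic Wasserstein distance. The letter $K$ denotes a constant that may change from line to line and never depends on $T$, $\eps$ or the control.

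\section{Finite-horizon control problem}\label{s:finite}

\subsection{Probabilistic setup and cost functional}

By an \emph{It\^o process} on $[s,t]$ we mean a process $dX=\beta\,dr+dW$ on some filtered probability space, where $W$ is a standard Brownian motion of the same dimension as $X$, the drift $\beta$ is progressively measurable, and $\EE|X(s)|^2+\EE\int_s^t|\beta|^2dr<\infty$.

Fix $G\in L^2(I\times I)$, matrices $A,\bar A,\wt A\in\RR^{d\times d}$ and a vector $b\in\RR^d$. For $x\in\sH$, put
\[
[Gx]^u=\int_IG(u,v)x^v\,dv,\qquad \cG x=\bar Ax+\wt A[Gx].
\]

\textbf{Admissible controls.} An \emph{admissible family} on $[s,t]$ is a family $(X^u,\beta^u)_{u\in I}$ of $\RR^d$-valued It\^o processes whose laws depend measurably on $u$, with $\EE\|X(s)\|^2+\int_s^t\EE\|\beta\|^2dr<\infty$. We write $\rho^u_r$ for the law of $X^u(r)$, $\bar X^u(r)$ for its mean, and $\sP^u_{s,t}$ for the law of $X^u$ on $[s,t]$. The associated control is $\alpha^u=\beta^u-AX^u-(\cG\bar X)^u-b$, so that
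\begin{equation}\label{eq:state}
dX^u(t)=\big\{AX^u(t)+(\cG\bar X(t))^u+\alpha^u(t)+b\big\}dt+dW^u(t).
\end{equation}
Conversely, every measurable, square-integrable weak solution of \eqref{eq:state} is an admissible family.

\textbf{Cost functional.} Given matrices $Q,\bar Q,\wt Q,\check Q$, let $\cQ$ be the self-adjoint operator on $\sH$ defined by
\[
\lan x,\cQ x\ran=\lan x,\bar Qx\ran+\lan x,\wt Q[Gx]\ran+\lan[Gx],\check Q[Gx]\ran .
\]
Let $\ell(z)=\frac12z\cdot Qz+U(z)$, and set
\[
J_T(\alpha)=\int_0^T\cL(t)\,dt,\qquad
\cL=\int_I\EE\Big[\frac12|\alpha^u|^2+\ell(X^u)\Big]du+\frac12\lan\bar X,\cQ\bar X\ran .
\]
We fix initial laws $(\rho^u_0)_{u\in I}$ with $\EE\|X(0)\|^2<\infty$, and write $V_T=\inf J_T$. A control is \emph{$\eps$-optimal} if $J_T(\alpha)\le V_T+\eps$. Our estimates hold for all $\eps\in[0,1]$, so we do not need the existence of an exact minimizer.

The following assumption is in force throughout.

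\begin{assumption}\label{a:cost}
The matrix $Q$ is symmetric and positive definite, $Q+\cQ\ge c_0$ on $\sH$ for some $c_0>0$, and $U:\RR^d\to\RR$ is Lipschitz.
\end{assumption}

\begin{remark}
Consider a model with invertible control and noise matrices $B$ and $\sigma$, a positive definite control weight $R$, and a state-control cross term. A linear change of variables brings it to the form above whenever $\sigma\sigma^\top$ is a multiple of $BR^{-1}B^\top$. In particular, this covers every scalar model of \cite{BCJ} with nondegenerate additive noise and $B\neq0$. The sign conditions in \cite[Assumption 1]{BCJ} then imply the quadratic part of Assumption \ref{a:cost}.
\end{remark}

\subsection{The frequency condition}

Define
\[
\Phi(x)=\frac12\|(A+\cG)x+b\|^2-\frac12\|Ax\|^2+\frac12\lan x,\cQ x\ran .
\]
Expanding $|\alpha^u|^2$ and using $\dot{\bar X}^u=\EE\beta^u$, we obtain
\begin{equation}\label{eq:running}
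\cL=\int_I\EE\Big[\frac12|\beta^u-AX^u|^2+\ell(X^u)\Big]du-\lan\dot{\bar X},\cG\bar X+b\ran+\Phi(\bar X).
\end{equation}
The Hessian of $\Phi$ and the skew part of the coupling are
\[
\Xi_0=(A+\cG)^*(A+\cG)-A^\top A+\cQ,\qquad \cJ=\frac12(\cG-\cG^*).
\]
Let $\iota=1$ if $A$ is symmetric and $\iota=0$ otherwise, and set
\[
\Xi(\omega)=\iota\,\omega^2+2i\omega\cJ+\Xi_0,\qquad\omega\in\RR .
\]

\begin{assumption}\label{a:frequency}
$\Xi(\omega)\ge0$ for every $\omega\in\RR$.
\end{assumption}

If $\iota=1$, then $\Xi(\omega)=(i\omega-A-\cG)^*(i\omega-A-\cG)-A^2+\cQ$. If $\iota=0$, the assumption says that $\cJ=0$ and $\Xi_0\ge0$. Thus Assumption \ref{a:frequency} is the criterion of the introduction. It does not involve $Q$, $U$ or $b$.

\begin{remark}
Let $d=1$, $A=-1$, $\bar A=0$, $\wt A=8$ and $\cQ=0$, and consider the ring graphon with phase lag $\vartheta\in[0,\pi]$,
\[
G(u,v)=\tfrac12+\tfrac12\cos\big(2\pi(u-v)-\vartheta\big).
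\]
The operator $\cG$ is normal, with eigenvalues $k\in\{0,4,2e^{\pm i\vartheta}\}$. The eigenvalues of $\Xi(\omega)$ are $|i\omega+1-k|^2-1$. Hence $\Xi_0\ge0$ for every $\vartheta$, while Assumption \ref{a:frequency} fails exactly when $0<\vartheta<\pi/2$. By Theorem \ref{t:equivalence}, the undirected ring has an exponential turnpike for every $U$. After an arbitrarily small phase lag, a periodic regime beats all steady states for some $U$.
\end{remark}

\section{Ergodic control problem}\label{s:ergodic}

\subsection{The single-agent equation}

In the stationary regime, the network acts on each label through a linear term $\theta\cdot z$ in the cost. We therefore study
\begin{equation}\label{eq:HJB}
\frac12\Delta\varphi_\theta+Az\cdot\nabla\varphi_\theta-\frac12|\nabla\varphi_\theta|^2+\ell(z)+\theta\cdot z=e(\theta),\qquad z\in\RR^d.
\end{equation}
Since $G$ may be unbounded, we need estimates that are uniform in $\theta\in\RR^d$. Let $P$ be the stabilizing solution of $PA+A^\top P-P^2+Q=0$. Then $F=A-P$ is Hurwitz, and $F^\top F=A^\top A+Q$.

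\begin{lemma}\label{l:single}
For each $\theta$ there exist a classical solution $(\varphi_\theta,e(\theta))$ of \eqref{eq:HJB} and a probability density $\mu_\theta$, with mean $m(\theta)$, such that the following hold. Put $f_\theta=Az-\nabla\varphi_\theta$ and $\wt f_\theta=\nabla\log\mu_\theta-f_\theta$.
\begin{itemize}
\item[\textnormal{(i)}] The law $\mu_\theta$ is invariant for $dZ=f_\theta(Z)dt+dW$. The time reversal of the stationary solution has drift $\wt f_\theta$. If $A$ is symmetric, then $\wt f_\theta=f_\theta$.
\item[\textnormal{(ii)}] The fields $f_\theta,\wt f_\theta$ are $K$-Lipschitz, the covariance of $\mu_\theta$ is at most $K$, and
\[
|m(\theta)+(F^\top F)^{-1}\theta|+|f_\theta(z)-F(z-m(\theta))|\le K,\qquad
-\log\mu_\theta(z)\le K(1+|z-m(\theta)|^2).
\]
\item[\textnormal{(iii)}] For every probability measure $\rho$,
\begin{equation}\label{eq:LSI}
\tfrac18\cI(\rho|\mu_\theta)\ge\kappa H(\rho|\mu_\theta),\qquad H(\rho|\mu_\theta)\ge\kappa\cW_2^2(\rho,\mu_\theta).
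\end{equation}
\end{itemize}
The constants $K,\kappa>0$ depend only on $A$, $Q$ and the Lipschitz constant of $U$. The functions $f_\theta,\wt f_\theta,\mu_\theta$ are continuous in $\theta$, locally uniformly in $z$.
\end{lemma}

\begin{proof}
\textit{Step 1: Existence.} Let $c=-(F^\top F)^{-1}\theta$. For $\varphi_\theta=\frac12z\cdot Pz+Fc\cdot z+\chi$, equation \eqref{eq:HJB} becomes
\begin{equation}\label{eq:chi}
\frac12\Delta\chi+F(z-c)\cdot\nabla\chi-\frac12|\nabla\chi|^2+U=e_1
\end{equation}
for a constant $e_1$, and $f_\theta=F(z-c)-\nabla\chi$.

Consider the discounted control problem with dynamics $dZ=(F(Z-c)+\alpha)dt+dW$ and running cost $\frac12|\alpha|^2+U(Z)$. Two trajectories with the same control differ by $e^{tF}(z-z')$. The value function therefore has Lipschitz constant at most $\mathrm{Lip}(U)\int_0^\infty\|e^{tF}\|dt$. Letting the discount rate tend to zero and using interior elliptic estimates, we obtain a classical solution $\chi$ of \eqref{eq:chi} with the same Lipschitz bound.

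Each derivative $p=\partial_j\chi$ is bounded, and so is $\frac12\Delta p+f_\theta\cdot\nabla p$. Let $\xi$ solve $\dot\xi=F(\xi-c)$, and set $\hat p(t,\zeta)=p(\xi(t)+\zeta)$. Then
\[
\partial_t\hat p+\tfrac12\Delta\hat p+(F\zeta-\nabla\chi)\cdot\nabla\hat p
\]
is bounded. The coefficients are bounded on $\{|t|<1,|\zeta|<1\}$, uniformly in $\xi(0)$ and $c$. The interior parabolic gradient estimate gives $|\nabla^2\chi|\le K$.

\textit{Step 2: The invariant law.} The stationary Ornstein--Uhlenbeck process $Z$ with drift $F(z-c)$ has a Gaussian marginal $\mu^0$, with mean $c$ and a covariance $\Sigma_0$ independent of $\theta$. Its time reversal has drift $\wt F(z-c)$, where $\wt F=\Sigma_0F^\top\Sigma_0^{-1}$ is Hurwitz and $F+\wt F=-\Sigma_0^{-1}$. Let $(\wt\chi,\wt e_1)$ be given by Step 1 with $\wt F$ in place of $F$.

Weight the law of $Z$ on $[0,t]$ by
\[
\exp\Big(-\wt\chi(Z(0))-\int_0^tU(Z(r))\,dr-\chi(Z(t))\Big).
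\]
By It\^o's formula and Girsanov's theorem, the resulting measure has mass $e^{-e_1t}\int e^{-\chi-\wt\chi}d\mu^0$. After normalization, it is the law of the diffusion with drift $f_\theta$ started from $\mu_\theta\propto e^{-\chi-\wt\chi}\mu^0$. The same computation backward in time shows that $\wt e_1=e_1$, that the final marginal is $\mu_\theta$, and that the reversed drift is $\wt F(z-c)-\nabla\wt\chi=\wt f_\theta$. If $A$ is symmetric, then $\wt F=F$ and we take $\wt\chi=\chi$. This proves (i). Part (ii) follows from the bounds on the first two derivatives of $\chi$ and $\wt\chi$.

\textit{Step 3: Uniqueness and continuity.} Any other Lipschitz solution $\chi'$ of \eqref{eq:chi} has the constant $\wt e_1=e_1$, by Step 2. The difference $g=\chi'-\chi$ then satisfies $\frac12\Delta g+f_\theta\cdot\nabla g=\frac12|\nabla g|^2$. It\^o's formula along the stationary process gives $\nabla g=0$. The same applies to $\wt\chi$. Continuity in $\theta$ follows from uniqueness and compactness.

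\textit{Step 4: Functional inequalities.} Mollify the Lipschitz function $\chi+\wt\chi$ at a large fixed scale. This writes it as a uniformly bounded function plus a function whose Hessian is at least $-\frac12\Sigma_0^{-1}$. The Bakry--\'Emery and Holley--Stroock criteria give a uniform logarithmic Sobolev inequality; this argument is usually credited to Miclo. The Otto--Villani theorem then gives the transport inequality. See \cite{BGL} for these three results.
\end{proof}

By \eqref{eq:HJB} and It\^o's formula, every It\^o process satisfies
\begin{equation}\label{eq:square}
\EE\Big[\frac12|\beta-AX|^2+\ell(X)+\theta\cdot X\Big]=e(\theta)+\frac12\EE|\beta-f_\theta(X)|^2-\frac{d}{dt}\EE\varphi_\theta(X)
\end{equation}
for almost every $t$.

\subsection{Entropy and time reversal}

In this subsection, $(\mu,f,\wt f)$ is either $(\mu_\theta,f_\theta,\wt f_\theta)$ or a finite product of such triples. The Lipschitz bounds and \eqref{eq:LSI} pass to products with the same constants. Let $\sR$ be the law of the stationary diffusion on $[s,t]$. For an It\^o process with law $\sP$ and marginals $\rho_r$, put
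\[
h(r)=H(\rho_r|\mu),\qquad a(r)=\tfrac12\EE|\beta(r)-f(X(r))|^2.
\]

We use two classical facts. First,
\begin{equation}\label{eq:girsanov}
H(\sP|\sR)\le h(s)+\int_s^ta\,dr.
\end{equation}
Conversely, any law with $H(\sP|\sR)<\infty$ is that of an It\^o process, and equality holds in \eqref{eq:girsanov} for its drift in the natural filtration \cite{Leo}.

Second, if $H(\sP|\sR)<\infty$, the reversed process is an It\^o process too. Let $B_r(X(r))$ and $\wt B_r(X(r))$ be the conditional expectations of the forward and reversed drifts given $X(r)$. Then $B_r+\wt B_r=\nabla\log\rho_r$ for almost every $r$ \cite{Fol,CCGL}.

\begin{lemma}\label{l:reversal}
Let $X$ be an It\^o process on $[s,t]$ with $h(s)<\infty$. Let $k(r,z)=k_0(r)+k_1z$, where $k_0$ is deterministic and square integrable and $k_1$ is a matrix. Then
\[
h(s)+\int_s^ta\,dr\ge\kappa\int_s^th\,dr+\iota\int_s^t\EE\Big[\beta\cdot k+\frac12\dv k-\frac12|k|^2\Big]dr,
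\]
where $k$ is evaluated at $(r,X(r))$.
\end{lemma}

\begin{proof}
Relative entropy is invariant under time reversal. We add the forward and backward equality cases of \eqref{eq:girsanov}, discard $h(s)+h(t)\ge0$, and apply Jensen's inequality. This gives
\[
H(\sP|\sR)\ge\frac14\int_s^t\!\int\big(|B_r-f|^2+|\wt B_r-\wt f|^2\big)d\rho_r\,dr .
\]
Set $v_r=\frac12(B_r-\wt B_r)=B_r-\frac12\nabla\log\rho_r$. Since $f+\wt f=\nabla\log\mu$, the parallelogram identity turns the right-hand side into
\[
\int_s^t\Big(\frac18\cI(\rho_r|\mu)+\frac12\int\big|v_r-\tfrac12(f-\wt f)\big|^2d\rho_r\Big)dr .
\]
The first term is at least $\kappa h(r)$. If $\iota=1$, then $f=\wt f$. In that case we use $\frac12|v_r|^2\ge v_r\cdot k-\frac12|k|^2$ and the integration by parts formula $\int v_r\cdot k\,d\rho_r=\EE[\beta\cdot k+\frac12\dv k]$. The claim follows from \eqref{eq:girsanov}.
\end{proof}

\begin{lemma}\label{l:connect}
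Let $t-s\ge2$, let $\nu$ have a finite second moment, and let $H(\nu'|\mu)<\infty$. There is an It\^o process on $[s,t]$ with $\rho_s=\nu$, $\rho_t=\nu'$ and
\[
\int_s^ta\,dr\le K\big(\cW_2^2(\nu,\mu)+H(\nu'|\mu)\big).
\]
\end{lemma}

\begin{proof}
Let $(X(s),Z(s))$ be an optimal coupling of $\nu$ and $\mu$, and let $Z$ evolve with drift $f$. On $[s,s+1]$, set
\[
X(r)=Z(r)+(s+1-r)(X(s)-Z(s)).
\]
Then $X(s+1)$ has law $\mu$. Since $f$ is Lipschitz, $|\beta-f(X)|\le K|X(s)-Z(s)|$. This piece therefore contributes at most $K\cW_2^2(\nu,\mu)$. On $[s+1,t-1]$ we use the drift $f$.

For the last unit interval, perform the first construction with $(\nu',\wt f)$ in place of $(\nu,f)$, and reverse time. By \eqref{eq:girsanov} and \eqref{eq:LSI}, the resulting law has entropy at most $KH(\nu'|\mu)$ relative to the stationary law. It runs from $\mu$ to $\nu'$, and the equality case of \eqref{eq:girsanov} bounds its contribution by the same quantity. Finally, we concatenate the three pieces by conditioning on the positions at the junctions.
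\end{proof}

Optimal couplings can be selected measurably \cite[Corollary 5.22]{Vil}. We may therefore apply Lemma \ref{l:connect} to all labels at once.

\subsection{The stationary regime and the fundamental relation}

The positive results need only the following consequence of Assumption \ref{a:frequency}:
\begin{equation}\label{eq:Feta}
\Xi(\omega)\ge-\eta\quad\text{for all }\omega\in\RR,\qquad\text{where }\eta=\kappa^2/8 .
\end{equation}

\begin{definition}
A stationary pair is a pair $(x_\infty,\theta)\in\sH\times\sH$ such that $\theta=\nabla\Phi(x_\infty)$ and $x^u_\infty=m(\theta^u)$ for almost every $u$. Its cost is
\[
V_\infty=\int_I\big(e(\theta^u)-\theta^u\cdot x^u_\infty\big)du+\Phi(x_\infty).
\]
\end{definition}

\begin{proposition}\label{p:stationary}
Suppose that \eqref{eq:Feta} holds. Then there is a unique stationary pair, and
\begin{equation}\label{eq:static}
V_\infty=\min_{x\in\sH}\Big\{\int_Ie^*(x^u)\,du+\Phi(x)\Big\},\qquad e^*(z)=\sup_{\theta\in\RR^d}\big(e(\theta)-\theta\cdot z\big).
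\end{equation}
\end{proposition}

\begin{proof}
Let $\theta,\theta'\in\RR^d$. Apply \eqref{eq:square}, with each of these parameters, to the stationary diffusion with drift $f_{\theta'}$. Subtracting gives
\[
e(\theta')+(\theta-\theta')\cdot m(\theta')-e(\theta)=\frac12\int|f_{\theta'}-f_\theta|^2d\mu_{\theta'}.
\]
By Lemma \ref{l:reversal} with $k=0$ and $t-s\to\infty$, the right-hand side is at least $\kappa H(\mu_{\theta'}|\mu_\theta)\ge\kappa^2|m(\theta)-m(\theta')|^2$. Thus $e$ is concave with supergradient $m$. Exchanging $\theta,\theta'$ and adding shows that $m=\nabla e$ is $(2\kappa^2)^{-1}$-Lipschitz.

It follows that $e^*$ is $2\kappa^2$-strongly convex. It has quadratic growth by Lemma \ref{l:single}(ii). Since $\Xi_0\ge-\eta$, the functional in \eqref{eq:static} is continuous and strongly convex on $\sH$. Its unique minimizer $x$ is characterized by $-\nabla\Phi(x)^u\in\partial e^*(x^u)$ for almost every $u$. This inclusion is equivalent to $x^u=m(\nabla\Phi(x)^u)$, and the supremum defining $e^*(x^u)$ is then attained at $\nabla\Phi(x)^u$.
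\end{proof}

Given a stationary pair, we write $\varphi^u,f^u,\mu^u,\sR^u$ for the objects associated with $\theta^u$, normalized by $\varphi^u(x^u_\infty)=0$. The stationary diffusions $\sR^u$ solve \eqref{eq:state} with the feedback
\[
\alpha^u_\infty(z)=-\nabla\varphi^u(z)-(\cG x_\infty)^u-b .
\]
For an admissible family, we set from now on
\[
y=\bar X-x_\infty,\qquad h(t)=\int_IH(\rho^u_t|\mu^u)\,du,\qquad a(t)=\frac12\int_I\EE|\beta^u(t)-f^u(X^u(t))|^2du .
\]

\begin{lemma}\label{l:fundamental}
For any stationary pair and any admissible family on $[s,t]$,
\begin{equation}\label{eq:fundamental}
\int_s^t\cL\,dr=(t-s)V_\infty+\cR(s,t)+\cB(s)-\cB(t),
\end{equation}
where
\begin{align*}
\cR(s,t)&=\int_s^t\Big(a-\lan\dot y,\cJ y\ran+\frac12\lan y,\Xi_0y\ran\Big)dr,\\
\cB&=\int_I\EE\varphi^u(X^u)\,du+\frac12\lan y,\cG y\ran+\lan\cG x_\infty+b,y\ran .
\end{align*}
The quantity $\cB(t)$ depends only on $(\rho_t^u)_{u\in I}$, and $|\cB(t)|\le K(1+\EE\|X(t)\|^2)$.
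\end{lemma}

\begin{proof}
Insert \eqref{eq:square} into \eqref{eq:running}, and use the identities
\begin{gather*}
\Phi(\bar X)=\Phi(x_\infty)+\lan\theta,y\ran+\tfrac12\lan y,\Xi_0y\ran,\\
\lan\dot{\bar X},\cG\bar X+b\ran=\lan\dot y,\cJ y\ran+\frac d{dt}\Big(\frac12\lan y,\cG y\ran+\lan\cG x_\infty+b,y\ran\Big).
\end{gather*}
The bound on $\cB$ follows from $|\nabla\varphi^u(z)|\le K(1+|z|+|x^u_\infty|)$.
\end{proof}

\section{Estimates on time windows}\label{s:estimates}

We begin with a bound that does not use the frequency condition. Put
\[
n(t)=1+\EE\|X(t)\|^2+\EE\|\beta(t)\|^2,\qquad \bar n(t)=\int_{t-1}^tn\,dr .
\]

\begin{lemma}\label{l:energy}
Fix a stationary pair. For every $T\ge1$ and every $1$-optimal control,
\[
\sup_{1\le t\le T}\big(\bar n(t)+h(t)\big)+\sup_{0\le t\le T}\EE\|X(t)\|^2\le K.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: General bounds.} Assumption \ref{a:cost} gives $n/K-K\le\cL\le Kn$. Since $F$ is Hurwitz, Lemma \ref{l:single}(ii) and variation of constants show that every admissible family satisfies
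\begin{equation}\label{eq:hurwitz}
\begin{aligned}
\sup_{s\le r\le t}\EE\|X(r)\|^2&\le K\Big(1+\EE\|X(s)\|^2+\int_s^ta\,dr\Big),\\
\int_s^tn\,dr&\le K\Big(t-s+\EE\|X(s)\|^2+\int_s^ta\,dr\Big).
\end{aligned}
\end{equation}

For $t\ge1$, we clearly have $\EE\|X(t)\|^2\le K\bar n(t)$. By Girsanov's theorem, the conditional law of $X^u(t)$ given $X^u(t-1)$ has mean entropy at most $\frac12\EE\int_{t-1}^t|\beta^u|^2dr$ relative to the unit Gaussian centered at $X^u(t-1)$. That Gaussian density is at most one. By convexity of entropy,
\[
H(\rho^u_t|\mu^u)\le\frac12\EE\int_{t-1}^t|\beta^u|^2dr-\EE\log\mu^u(X^u(t)).
\]
Hence $h(t)\le K\bar n(t)$, and it suffices to bound $\bar n$. If $T<2$, this follows by comparison with the drift $\beta^u=f^u(X^u)$. Assume that $T\ge2$.

\textit{Step 2: Replacement on a window.} Let $s\in\{0\}\cup[1,T]$ and $s+2\le t\le T$. On $[s,t]$, replace $X^u$ by the process of Lemma \ref{l:connect} from $\rho^u_s$ to $\rho^u_t$, or from $\rho_s^u$ to $\mu^u$ if $t=T$. Attach the original pieces on $[0,s]$ and $[t,T]$ by conditioning on the positions at $s$ and $t$. The cost outside $[s,t]$ is unchanged. By $1$-optimality and \eqref{eq:hurwitz},
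\begin{equation}\label{eq:window0}
\int_s^tn\,dr\le K\big(t-s+\bar n(s)\one_{\{s>0\}}+\bar n(t)\one_{\{t<T\}}\big).
\end{equation}

\textit{Step 3: Conclusion.} Let $M=\bar n(t_*)$ be the maximum of $\bar n$ on $[1,T]$, and let $R\ge2$ be an integer. Put $t_0=\min(t_*+2R,T)$. Put $s_0=t_*-2R$ if this number is at least $1$, and $s_0=0$ otherwise. By \eqref{eq:window0}, $\int_{s_0}^{t_0}n\,dr\le K(R+M)$.

If $s_0>0$, there is $s_1\in[s_0+1,s_0+R]$ with $\bar n(s_1)\le K(1+M/R)$; otherwise let $s_1=0$. If $t_0<T$, choose $t_1\in[t_0-R+1,t_0]$ with the same bound; otherwise let $t_1=T$. The interval $[s_1,t_1]$ contains $[t_*-1,t_*]$, so \eqref{eq:window0} gives $M\le K(R+M/R)$. Since $K$ does not depend on $R$, a large fixed $R$ yields the claim.
\end{proof}

The next lemma is a version of the Kalman--Yakubovich--Popov lemma; cf.\ \cite{Wil}.

\begin{lemma}\label{l:storage}
Suppose that \eqref{eq:Feta} holds. There is a bounded self-adjoint operator $\cS$, equal to zero if $\iota=0$, such that
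\begin{equation}\label{eq:storage}
(\cJ-\cS)^*(\cJ-\cS)\le\Xi_0+2\eta .
\end{equation}
In particular, $\|\cS\|_{op}$ is bounded in terms of $\|\cJ\|_{op}$, $\|\Xi_0\|_{op}$ and $\eta$.
\end{lemma}

\begin{proof}
If $\iota=0$, then \eqref{eq:Feta} forces $\cJ=0$, and $\cS=0$ works. Let $\iota=1$, and set
\[
q(\xi,w)=\tfrac12\|w\|^2-\lan w,\cJ\xi\ran+\tfrac12\lan\xi,(\Xi_0+2\eta)\xi\ran .
\]
We have $\Xi(\omega)+2\eta\ge c(1+\omega^2)$ for some $c>0$. By Plancherel's theorem, $\int_0^\infty q(x,\dot x)\,dt$ is coercive on $H^1_0((0,\infty);\sH)$. Its minimum over $x\in H^1((0,\infty);\sH)$ with $x(0)=\xi$ is therefore a bounded quadratic form $\frac12\lan\xi,\cS\xi\ran$.

Follow the path $\xi+tw$ for a short time and then continue optimally. Letting that time tend to zero gives $q(\xi,w)+\lan w,\cS\xi\ran\ge0$. The choice $w=(\cJ-\cS)\xi$ yields \eqref{eq:storage}.
\end{proof}

\begin{proposition}\label{p:dissipation}
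Suppose that \eqref{eq:Feta} holds. There is $c>0$ such that every admissible family on $[s,t]$ with $h(s)<\infty$ satisfies
\begin{equation}\label{eq:dissipation}
c\int_s^t(a+h)\,dr-K\big(h(s)+h(t)\big)\le\cR(s,t)\le K\Big(h(s)+\int_s^ta\,dr\Big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:LSI}, we have $\|y\|^2\le h/\kappa$. We apply Lemma \ref{l:reversal} to each label and integrate over $I$.

For the upper bound, the choice $k=0$ bounds $\kappa\int_s^th\,dr$ by $h(s)+\int_s^ta\,dr$. The choice $k=-(\cJ y)^u$ gives
\[
-\int_s^t\lan\dot y,\cJ y\ran\,dr\le h(s)+\int_s^ta\,dr+\frac12\int_s^t\|\cJ y\|^2dr .
\]
This also holds when $\iota=0$, because then $\cJ=0$. The upper bound follows.

For the lower bound, use \eqref{eq:storage} to fix $\delta\in(0,1/4]$ so small that
\begin{equation}\label{eq:M}
\cM:=\Xi_0-(1-\delta)^{-1}(\cJ-\cS)^*(\cJ-\cS)\ge-3\eta .
\end{equation}
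Take $k=(1-\delta)^{-1}((\cJ-\cS)y)^u$, which vanishes when $\iota=0$. After multiplication by $1-\delta$, Lemma \ref{l:reversal} reads
\[
(1-\delta)\Big(h(s)+\int_s^ta\,dr\Big)\ge\int_s^t\Big((1-\delta)\kappa h+\lan\dot y,(\cJ-\cS)y\ran-\frac{\|(\cJ-\cS)y\|^2}{2(1-\delta)}\Big)dr .
\]
Consequently,
\begin{equation}\label{eq:lower}
\cR(s,t)\ge\int_s^t\Big(\delta a+(1-\delta)\kappa h+\frac12\lan y,\cM y\ran\Big)dr-h(s)-\frac12\Big[\lan y,\cS y\ran\Big]_s^t .
\end{equation}
Since $\frac12\lan y,\cM y\ran\ge-\frac3{16}\kappa h$, the integrand is at least $\delta a+\frac12\kappa h$.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Turnpike property}

\begin{theorem}\label{t:turnpike}
Let Assumption \ref{a:cost} hold, together with Assumption \ref{a:frequency} or only \eqref{eq:Feta}. Let $(x_\infty,\theta)$ be the stationary pair. There are $K,\lambda>0$ with the following property. For every $T\ge1$, $\eps\in[0,1]$, every $\eps$-optimal control, and all $1\le s\le t\le T$,
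\begin{equation}\label{eq:turnpike}
\int_IH(\sP^u_{s,t}|\sR^u_{s,t})\,du+\int_s^t\!\int_I\EE|\alpha^u-\alpha^u_\infty(X^u)|^2du\,dr\le K\big(e^{-\lambda s}+e^{-\lambda(T-t)}+\eps\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:turnpikeW}
\int_I\cW_2^2(\rho^u_t,\mu^u)\,du\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}+\eps\big),\qquad0\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
For $T<3$, both estimates follow from Lemma \ref{l:energy}, \eqref{eq:girsanov} and $a\le Kn$. Assume that $T\ge3$. For use in Section \ref{s:network}, we carry a constant $D\ge0$ through the argument; here $D=0$.

\textit{Step 1: The window inequality.} Let $1\le s$ and $s+2\le t\le T$. As in Lemma \ref{l:energy}, replace the family on $[s,t]$ by the connecting family of Lemma \ref{l:connect}, now always with the original marginals at both ends. By \eqref{eq:LSI} and the upper bound in \eqref{eq:dissipation}, the value of $\cR(s,t)$ for the new family is at most $K(h(s)+h(t))$.

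The boundary terms in \eqref{eq:fundamental} are the same for the two families. By $\eps$-optimality, the original family therefore satisfies $\cR(s,t)\le K(h(s)+h(t))+\eps$. The lower bound in \eqref{eq:dissipation} gives
\begin{equation}\label{eq:window}
\int_s^t(a+h)\,dr\le K\big(h(s)+h(t)+D(t-s)+\eps\big).
\end{equation}

\textit{Step 2: Exponential decay.} Fix any $1\le s\le t\le T$. For $r\ge2$, put
\[
s_r=\max(s-r,1),\qquad t_r=\min(t+r,T),\qquad\Psi(r)=\int_{s_r}^{t_r}(a+h).
\]
Then $t_r-s_r\ge2$. The function $\Psi$ is bounded and absolutely continuous, and
\[
\Psi'(r)\ge h(s_r)\one_{\{r<s-1\}}+h(t_r)\one_{\{r<T-t\}}
\]
almost everywhere. Lemma \ref{l:energy} bounds $h(1)$ and $h(T)$. Hence \eqref{eq:window} yields, for some $\lambda>0$,
\[
\lambda\Psi(r)-\Psi'(r)\le\one_{\{r\ge s-1\}}+\one_{\{r\ge T-t\}}+D(t-s+2r)+\eps .
\]
Multiplying by $e^{-\lambda r}$ and integrating over $[2,\infty)$, we obtain
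\begin{equation}\label{eq:decay}
\Psi(2)\le K\big(e^{-\lambda s}+e^{-\lambda(T-t)}+D(1+t-s)+\eps\big).
\end{equation}

\textit{Step 3: Conclusion.} Entropy decreases under restriction. By \eqref{eq:girsanov}, the entropy term in \eqref{eq:turnpike} is at most $h(s')+\int_{s'}^ta\,dr$ for each $s'\in[1,s]$. If $s\ge2$, averaging over $s'\in[s-1,s]$ bounds it by $\Psi(2)$. If $s<2$, we take $s'=s$ and use $h(s)\le K\le Ke^{2\lambda}e^{-\lambda s}$.

Next, $\alpha^u-\alpha^u_\infty(X^u)=\beta^u-f^u(X^u)-(\cG y)^u$. The control term is therefore at most $K\Psi(2)$, and \eqref{eq:turnpike} follows from \eqref{eq:decay}. For $t\ge1$, \eqref{eq:turnpikeW} follows from \eqref{eq:turnpike} with $s=t$ and from \eqref{eq:LSI}. For $t<1$, it follows from Lemma \ref{l:energy}.
\end{proof}

\subsection{Convergence of the time-averaged value function}

\begin{proposition}\label{p:value}
Under the assumptions of Theorem \ref{t:turnpike}, we have $|V_T-TV_\infty|\le K$ for all $T\ge1$. The infimum of $\limsup_{T\to\infty}J_T(\alpha)/T$ over controls on $[0,\infty)$ equals $V_\infty$. It is attained by the feedback
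\[
\alpha^u=-\nabla\varphi^u(X^u)-(\cG\bar X)^u-b .
\]
\end{proposition}

\begin{proof}
This feedback gives $\beta^u=f^u(X^u)$, so $a=0$. By \eqref{eq:hurwitz}, the second moments, the cost on $[0,1]$ and $h(1)$ are bounded. Identity \eqref{eq:fundamental} on $[1,T]$ and the upper bound in \eqref{eq:dissipation} give $J_T\le TV_\infty+K$.

For a $1$-optimal control, the same identity, the lower bound in \eqref{eq:dissipation} and Lemma \ref{l:energy} give $J_T\ge TV_\infty-K$. The ergodic statement follows because $J_T(\alpha)\ge V_T$ for every control.
\end{proof}

\subsection{Finite networks}\label{s:network}

Let $\bar A=\bar Q=0$, and let $g=(g_{ij})$ be a real $N\times N$ matrix with zero diagonal. We identify $(\RR^d)^N$ with the step functions in $\sH$, so that $\|x\|^2=N^{-1}\sum_i|x^i|^2$. We identify $g$ with the step graphon whose values are $Ng_{ij}$. This defines $\cG$, $\cQ$ and $\Xi(\omega)$ for the network.

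Consider
\[
dX^i=\Big\{AX^i+\wt A\sum_{j}g_{ij}X^j+\alpha^i+b\Big\}dt+dW^i,\qquad1\le i\le N,
\]
with independent Brownian motions. The controls are progressively measurable for a common filtration, so the planner may use all states. The running cost is
\[
\EE\Big[\frac12\|\alpha\|^2+\frac1N\sum_i\ell(X^i)+\frac12\lan X,\cQ X\ran\Big].
\]
Let $V^N_T$ be the value in the weak formulation, and let $\sP_{s,t}$ be the joint law of all states on $[s,t]$. Set
\[
D=\frac1N\sum_{i,j}g_{ij}^2 .
\]
Under \eqref{eq:Feta}, Jensen's inequality in \eqref{eq:static} shows that the stationary pair of the step graphon consists of step functions. We index the associated objects by $i$.

\begin{theorem}\label{t:network}
Suppose that the network satisfies Assumption \ref{a:cost} and \eqref{eq:Feta}, and that $\|g\|_{op}+\EE\|X(0)\|^2\le M$. There are $K,\lambda>0$, depending only on $A,\wt A,Q,\wt Q,\check Q,U,b,c_0$ and $M$, such that
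\[
|V^N_T-TV_\infty|\le K(1+DT),\qquad T\ge1.
\]
Moreover, every $\eps$-optimal control with $\eps\in[0,1]$ satisfies, for $1\le s\le t\le T$,
\[
\frac1NH\Big(\sP_{s,t}\,\Big|\,\bigotimes_{i=1}^N\sR^i_{s,t}\Big)+\int_s^t\EE\|\alpha-\alpha_\infty(X)\|^2dr\le K\big(e^{-\lambda s}+e^{-\lambda(T-t)}+D(1+t-s)+\eps\big).
\]
\end{theorem}

\begin{proof}
\textit{Step 1: The fundamental relation.} Strong convexity in \eqref{eq:static} gives $\|x_\infty\|\le K$. Put $\mu=\bigotimes_i\mu^i$, and
\[
Y=X-x_\infty,\qquad h(t)=\frac1NH(\mathrm{Law}(X(t))|\mu),\qquad a=\frac12\EE\|\beta-f(X)\|^2.
\]
The computation of Lemma \ref{l:fundamental} gives \eqref{eq:fundamental} with
\[
\cR(s,t)=\int_s^t\Big(a-\EE\lan\beta,\cJ Y\ran+\frac12\EE\lan Y,\Xi_0Y\ran\Big)dr,
\]
and with $y$ replaced by $Y$, under an expectation, in $\cB$. The additional It\^o term $\tr\cG/(2N)$ vanishes because $g_{ii}=0$. Lemmas \ref{l:reversal} and \ref{l:connect} apply to the product $\mu$. After division by $N$, the proof of Lemma \ref{l:energy} is unchanged.

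\textit{Step 2: Quadratic forms.} Let $\Sigma$ be the covariance matrix of $\mu$. It is block diagonal, with bounded operator norm. Call a symmetric $Nd\times Nd$ matrix $\mathcal N$ \emph{diffuse} if
\[
\|\mathcal N\|_{op}\le K,\qquad\tr(\mathcal N^2)+|\tr(\mathcal N\Sigma)|\le KND .
\]
The matrices $\Xi_0$, $\cG^*\cG$ and $\cJ^*\cJ$ are diffuse. Indeed, their terms that are linear in $g$ have zero diagonal blocks, and those that are quadratic in $g$ have trace norm at most $KND$.

By \eqref{eq:LSI}, we can couple $Y$ with a vector $Z$ such that $Z+x_\infty$ has law $\mu$ and $\EE\|Y-Z\|^2\le h/\kappa$. For diffuse $\mathcal N$, we have $|\EE\lan Z,\mathcal NZ\ran|+\EE\|\mathcal NZ\|^2\le KD$. Therefore
\[
\big|\EE\lan Y,\mathcal NY\ran-\EE\lan Y-Z,\mathcal N(Y-Z)\ran\big|\le K\big(D+\sqrt{Dh}\big).
\]
It follows that
\begin{equation}\label{eq:forms}
|\EE\lan Y,\mathcal NY\ran|\le K(h+D),\qquad\text{and}\qquad\EE\lan Y,\mathcal NY\ran\ge-\frac{4\eta}\kappa h-KD\ \text{ if }\mathcal N\ge-3\eta .
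\end{equation}

\textit{Step 3: A storage matrix of small rank.} Fix a small $\tau>0$. Let $E$ be the span of the eigenvectors of $\cJ^*\cJ$ and of $\Xi_0^2$ with eigenvalues above $\tau^2$, and let $\Pi$ be the orthogonal projection onto $E$. Then
\[
\dim E\le KND/\tau^2,\qquad\|\cJ-\Pi\cJ\Pi\|_{op}\le2\tau,\qquad\|\Xi_0-\Pi\Xi_0\Pi\|_{op}\le2\tau .
\]
Condition \eqref{eq:Feta} passes to the compressions of $\cJ$ and $\Xi_0$ to $E$. Apply Lemma \ref{l:storage} on $E$, and extend $\cS$ by zero. This gives
\[
(\cJ-\cS)^*(\cJ-\cS)\le\Xi_0+2\eta+K\tau .
\]
Hence \eqref{eq:M} holds for small $\tau$ and $\delta$ that do not depend on the network. The matrix $\cS$ has bounded norm and rank at most $KND$. Thus $\cS$ and $\cM$ are diffuse.

\textit{Step 4: Conclusion.} Repeat the proof of Proposition \ref{p:dissipation}, using in Lemma \ref{l:reversal} the affine fields
\[
k=0,\qquad k=-\cJ(z-x_\infty),\qquad k=(1-\delta)^{-1}(\cJ-\cS)(z-x_\infty).
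\]
Since $\tr\cJ=0$, the divergence term in that lemma supplies exactly the It\^o correction in
\[
\frac12\frac d{dt}\EE\lan Y,\cS Y\ran=\EE\lan\beta,\cS Y\ran+\frac{\tr\cS}{2N}.
\]
We therefore obtain \eqref{eq:lower} with $Y$ in place of $y$, under expectations. By \eqref{eq:forms}, its integrand is at least $\delta a+\frac12\kappa h-KD$, and all other quadratic forms that occur are bounded by $K(h+D)$.

Thus both inequalities in \eqref{eq:dissipation} hold with an additional error $KD(1+t-s)$. This gives \eqref{eq:window} with the present value of $D$. The proofs of Theorem \ref{t:turnpike} and Proposition \ref{p:value} now apply, with $\EE\|\cG Y\|^2\le K(h+D)$ in the estimate for the controls.
\end{proof}

\begin{remark}
\textnormal{(i)} If $g$ is the adjacency matrix of a directed graph with all in- and out-degrees equal to $\Delta$, divided by $\Delta$, then $\|g\|_{op}\le1$ and $D=1/\Delta$. If $A=0$ and $\cQ\ge0$, the theorem applies to every such graph, for every $\wt A$ and $U$.

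\textnormal{(ii)} Suppose that $A$ is symmetric, that $G$ satisfies Assumptions \ref{a:cost} and \ref{a:frequency}, and that step graphons $G_N$ converge to $G$ in operator norm. For large $N$, the networks satisfy \eqref{eq:Feta}, and Assumption \ref{a:cost} with $c_0/2$. By \eqref{eq:static}, their stationary costs differ from that of $G$ by at most $K\|G_N-G\|_{op}$.

\textnormal{(iii)} The order $D$ in the value estimate is optimal. Take $d=1$, $A=b=0$, $U=0$, $\cQ=0$, $Q=\wt A=1$ and $g$ symmetric. Then $V_\infty=\frac12$, while the Riccati equation gives
\[
\lim_{T\to\infty}\frac{V_T^N}T=\frac1{2N}\tr\big(g+\sqrt{1+g^2}\big)\ge\frac12+\frac DK .
\]
\end{remark}

\section{Necessity of the frequency condition}\label{s:necessity}

For the converse, we use a much weaker notion of turnpike.

\begin{definition}
The problem has the weak turnpike property if there is $x\in\sH$ such that, for zero initial states and any controls $\alpha_T$ with $J_T(\alpha_T)-V_T\to0$, the corresponding means satisfy
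\[
\lim_{T\to\infty}\frac1T\int_0^T\|\bar X_T(t)-x\|^2dt=0 .
\]
\end{definition}

\begin{theorem}\label{t:equivalence}
Fix $A,\bar A,\wt A$ and $G$, and fix $Q,\cQ$ as in Assumption \ref{a:cost}. The following are equivalent.
\begin{itemize}
\item[\textnormal{(a)}] Assumption \ref{a:frequency} holds.
\item[\textnormal{(b)}] For every Lipschitz $U$ and every $b$, there is a stationary pair for which the conclusions of Theorem \ref{t:turnpike} hold for all initial laws with $\EE\|X(0)\|^2<\infty$.
\item[\textnormal{(c)}] For $b=0$ and every even $U\in C_c^\infty(\RR^d)$, the weak turnpike property holds.
\end{itemize}
Suppose that \textnormal{(a)} fails but $\Xi_0\ge0$. Then there are $U\in C_c^\infty(\RR^d)$ and $c>0$ such that the following holds for $b=0$. Some admissible family with time-periodic marginals has an average cost lower by at least $c$ than that of every family with constant marginals. Moreover, every $1$-optimal control satisfies
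\begin{equation}\label{eq:circulation}
\int_0^T\lan\dot{\bar X},\cJ\bar X\ran\,dt\ge cT-K,\qquad T\ge1.
\end{equation}
\end{theorem}

We first construct a profitable motion without noise.

\begin{lemma}\label{l:orbit}
Suppose that Assumption \ref{a:frequency} fails. There are an even function $\chi_1\in C_c^\infty(\RR^d)$ and a measurable family $(\xi^u)_{u\in I}$ of random paths, uniformly bounded in $C^1$ and with a common period, with the following property. If $f_1(z)=Fz-\nabla\chi_1(z)$ and $\bar\xi^u=\EE\xi^u$, then the average $\Gamma$ over one period of
\[
\frac12\EE\|\dot\xi-f_1(\xi)\|^2-\lan\dot{\bar\xi},\cJ\bar\xi\ran+\frac12\lan\bar\xi,\Xi_0\bar\xi\ran
\]
is negative.
\end{lemma}

\begin{proof}
There are three cases.

\textit{Case 1: $\Xi_0$ is not nonnegative.} By density and scaling, there is $x\in\sH$ with $\lan x,\Xi_0x\ran<0$ and $\sum_j|x^u_j|\le1$ for all $u$. Let $e_1,\dots,e_d$ be the standard basis. Choose an even $\chi_1$ with $\nabla\chi_1(e_j)=Fe_j$, so that $f_1$ vanishes at the points $\pm e_j$. Let $\xi^u$ be constant in time, with values in $\{\pm e_1,\dots,\pm e_d\}$ and mean $x^u$. Then $\Gamma=\frac12\lan x,\Xi_0x\ran<0$.

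\textit{Case 2: $\Xi_0\ge0$ and $A$ is symmetric.} There are $\omega\ne0$ and a complex-valued $x$ with $|x^u|\le1$ and $\lan x,\Xi(\omega)x\ran<0$. Since $F$ is symmetric, we may take $\chi_1=\frac12z\cdot Fz$ on a neighborhood of the unit ball. Then $f_1=0$ on that ball. For $\xi(t)=\re(xe^{i\omega t})$, we find $\Gamma=\frac14\lan x,\Xi(\omega)x\ran<0$.

\textit{Case 3: $\Xi_0\ge0$ and $A$ is not symmetric.} Here $\cJ\ne0$. We make the agents travel along a closed orbit of $f_1$ that carries a small, fast oscillation.

There are $\zeta\in\mathbb C^d$ and a measurable $w:I\to\mathbb C$ with $|w|\le1$ such that $x=w\zeta$ satisfies $\lan x,i\cJ x\ran\ne0$. Otherwise, polarization in $w$ and in $\zeta$ would give $\cJ=0$. Replacing $x$ by its complex conjugate if necessary, we may assume that $\lan x,i\cJ x\ran<0$.

Since $F-F^\top=A-A^\top\ne0$, there are orthonormal vectors $v_1,v_2$ such that
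\[
\Omega:=\tfrac12(F-F^\top)v_1\cdot v_2>0 .
\]
Fix an odd integer $k\ge3$ so large that
\begin{equation}\label{eq:k}
k\Omega\lan x,i\cJ x\ran+\lan x,\Xi_0x\ran<0 .
\end{equation}
For $\delta>0$, define
\[
\gamma(s)=v_1\cos s+v_2\sin s+\delta\re(\zeta e^{iks}),\qquad
\nu=\frac{\int_0^{2\pi}F\gamma\cdot\gamma'\,ds}{\int_0^{2\pi}|\gamma'|^2\,ds}.
\]
At $\delta=0$, the curve is a circle and $\nu=\Omega$. Fix $\delta>0$ so small that $\gamma$ is an embedded closed curve and $\nu\ge\Omega/2$.

By the definition of $\nu$, the field $p=F\gamma-\nu\gamma'$ has zero circulation along $\gamma$. Let $\chi_0$ be a primitive of $p$ along the curve, and let $\mathrm{pr}$ be the nearest-point projection onto the curve. On a tubular neighborhood, the function
\[
z\mapsto\chi_0(\mathrm{pr}\,z)+p(\mathrm{pr}\,z)\cdot(z-\mathrm{pr}\,z)
\]
is smooth, and its gradient on the curve is $p$. Multiply it by a cutoff and let $\chi_1$ be the even part of the product. Since $\gamma(s+\pi)=-\gamma(s)$, we still have $\nabla\chi_1=p$ on the curve. Thus $f_1(\gamma)=\nu\gamma'$.

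Set $\xi^u(t)=\gamma(\nu t+\vartheta^u)$, where the random phase $\vartheta^u$ has density
\[
\frac1{2\pi}\big(1+\re(w(u)e^{-ik\vartheta})\big),\qquad\vartheta\in[0,2\pi].
\]
Then $\dot\xi^u=f_1(\xi^u)$. Moreover, $\EE e^{i\vartheta^u}=0$ and $\EE e^{ik\vartheta^u}=w(u)/2$, so that $\bar\xi(t)=\frac\delta2\re(xe^{ik\nu t})$. By \eqref{eq:k},
\[
\Gamma=\frac{\delta^2}{16}\big(2k\nu\lan x,i\cJ x\ran+\lan x,\Xi_0x\ran\big)<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:equivalence}]
Theorem \ref{t:turnpike} shows that (a) implies (b). Estimate \eqref{eq:turnpikeW} shows that (b) implies (c). Suppose that (a) fails, let $b=0$, and take $\chi_1$ and $\xi$ from Lemma \ref{l:orbit}.

\textit{Step 1: The state cost.} For $L\ge1$, set
\[
\chi(z)=L^2\chi_1(z/L),\qquad U=\frac12|\nabla\chi|^2-Fz\cdot\nabla\chi-\frac12\Delta\chi .
\]
The function $U$ is even, smooth and compactly supported, and $\chi$ solves \eqref{eq:chi} for $\theta=0$. By the uniqueness shown in the proof of Lemma \ref{l:single}, the drift at $\theta=0$ is $f(z)=Lf_1(z/L)$, and $\mu_0$ is even. The Lipschitz constant of $f$ does not depend on $L$. Since $m(0)=0$ and $\nabla\Phi(0)=0$, the pair $(0,0)$ is stationary. Its cost is $e(0)=\frac12\tr P$. We use Lemmas \ref{l:fundamental} and \ref{l:energy} with this pair.

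\textit{Step 2: A cheaper periodic family.} Let $Z^u$ be a stationary solution of $dZ^u=-Z^udt+dW^u$, independent of $\xi^u$. Put $X^u=L\xi^u+Z^u$. Then
\[
|\beta^u-f(X^u)|\le L|\dot\xi^u-f_1(\xi^u)|+K|Z^u|,
\]
with $K$ independent of $L$. The boundary terms in \eqref{eq:fundamental} cancel over a period. The average cost is therefore at most $e(0)+L^2\Gamma+KL$. Fix $L$ so large that this number equals $e(0)-c$ with $c>0$.

Any prescribed initial laws can be joined to this family at finite cost, by adding $(1-t)^+$ times the difference of the initial states. Hence $V_T\le(e(0)-c)T+K$.

\textit{Step 3: Failure of the turnpike.} For a $1$-optimal control, Lemma \ref{l:energy} bounds the boundary terms in \eqref{eq:fundamental}, and gives $\int_0^T\|\dot{\bar X}\|^2dt\le KT$. Since $a\ge0$, Step 2 implies
\begin{equation}\label{eq:gain}
\int_0^T\Big(\lan\dot{\bar X},\cJ\bar X\ran-\frac12\lan\bar X,\Xi_0\bar X\ran\Big)dt\ge cT-K .
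\end{equation}
Suppose that the weak turnpike property held with some $x$. For zero initial states, the problem is invariant under $(X,\alpha)\mapsto(-X,-\alpha)$, so $x=0$. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:gain} would then be $o(T)$ along controls with $J_T-V_T\to0$. This is a contradiction, so (c) fails.

Finally, suppose that $\Xi_0\ge0$. Then \eqref{eq:gain} gives \eqref{eq:circulation}. For a family with constant marginals, both $\bar X$ and $\cB$ are constant. By \eqref{eq:fundamental}, its average cost is at least $e(0)$, whereas the periodic family of Step 2 has average cost at most $e(0)-c$.
\end{proof}

\end{document}
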